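\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Pn}{{\cal P}_n}
\newcommand{\Cn}{{\cal C}_n}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\var}{\mathop{\rm var}}
\newcommand{\pr}{\medskip\noindent{\bf Proof}\ }
\newcommand{\epr}{\hspace*{\fill}$\Box$\medskip}

\begin{document}
\title{On the $T$-test with a prior check}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Novak has shown that the $T$-test is not uniformly valid on the class $\Pn$ of samples from bounded distributions with zero mean and unit variance. He proposed to use normal approximation only after checking that a Berry--Esseen bound, computed from sample moments, is small. We find the worst-case size of tests performed in this way.

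The size of the checked $T$-test tends to 1. The size of the checked $Z$-test with critical value $x$ tends to $\max\{1-\Phi(x);e^{-x^2}\}$. Thus, the check restores the nominal level of the $Z$-test if and only if that level does not exceed a threshold: about $3.14\%$ for a one-sided test and $21.5\%$ for a two-sided one.

We then prove two Berry--Esseen-type inequalities with explicit constants in which the third moment is that of the sample. They hold for every $n$ and assume only a bound on the variance. The first one repairs the $T$-test at all levels by means of one more check. The second one bounds the tail of the sample mean by the normal tail itself, without a factor or a remainder.
\end{abstract}

\section{Introduction}

Let $X,X_1,\dots,X_n$ be independent identically distributed (i.i.d.) random variables (r.v.s). We are concerned with tests of the hypothesis $H_0=\{\E X=a\}$ when the variance, or an upper bound for it, is known. After a change of location and scale, under $H_0$
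\begin{equation}\label{mom}
\E X=0,\qquad \E X^2\le1 .
\end{equation}
Put
$$
\hat X=\frac1n\sum_{i=1}^nX_i,\quad \hat\sigma_n^2=\frac1n\sum_{i=1}^n(X_i-\hat X)^2,\quad
\zeta_n=\hat X\sqrt n,\quad t_n=\zeta_n/\hat\sigma_n
$$
($t_n=0$ if $\hat\sigma_n=0$). The one-sided $Z$-test rejects $H_0$ if $\zeta_n\ge x$, and the $T$-test does so if $t_n\ge x$. Their nominal level is $\Phi_c(x)=1-\Phi(x)$, where $\Phi$ is the distribution function of a standard normal r.v. $Z$. We write $\vp=\Phi'$.

Following Novak \cite{N}, we denote by $\Pn$ the class of laws of i.i.d. samples of size $n$ with $X$ bounded, $\E X=0$, $\E X^2=1$. It is proved in \cite{N} that normal approximation to the law of $t_n$ does not hold uniformly in $\Pn$.

The remedy proposed in \cite{N}, section 4, is a prior check. One takes a Berry--Esseen bound for the self-normalised sum and replaces the central absolute moments by estimators $\hat\mu_k$. Normal approximation is used only if the resulting quantity
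\begin{equation}\label{nov}
(6.4\hat\mu_3/\hat\sigma_n^3+2\hat\mu_1/\hat\sigma_n)/\sqrt n
\end{equation}
is below a chosen threshold. Introduce the sample Lyapunov ratios
$$
\ell_n=n^{-3/2}\sum_{i=1}^n|X_i|^3,\qquad
\hat\ell_n=n^{-3/2}\hat\sigma_n^{-3}\sum_{i=1}^n|X_i-\hat X|^3
$$
($\hat\ell_n=\infty$ if $\hat\sigma_n=0$). If the $\hat\mu_k$ are sample moments, then (\ref{nov}) lies between $6.4\hat\ell_n$ and $8.4\hat\ell_n$.

We ask whether the remedy works. {\it How large can be the probability that a sample from $\Pn$ passes the check and then rejects the true hypothesis?} The Berry--Esseen inequality does not answer this. It involves the third moment of the population, which can be huge because of values that the sample does not contain.

The question does not seem to have been studied. Substitution of sample moments is also suggested by Derumigny et al. \cite{DGG1}, who acknowledge that it is only approximately valid. Preliminary tests of normality have been examined by simulation \cite{SN}.

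The finite-sample procedures known to us that attain the normal critical value in the limit require more information than (\ref{mom}). Romano and Wolf \cite{RW} need a known range, and so do the empirical Berry--Esseen bounds of Austern and Mackey \cite{AM}, in which the estimated quantity is the variance. Derumigny et al. \cite{DGG2} assume a bound on the kurtosis, also when the variance is given. Ramdas and Martinez-Taboada \cite{RM} have recently reduced the requirement to a known bound on a moment of some order greater than 2.

Under (\ref{mom}) alone one has exponential inequalities with data-dependent corrections (cf. Catoni \cite{C}, Delyon \cite{D}). For instance, the inequality $e^{w-|w|^3/6}\le1+w+w^2/2$ gives
\begin{equation}\label{cher}
\p(\zeta_n\ge x+x^2\ell_n/6)\le e^{-x^2/2}\qquad(x>0).
\end{equation}
At $x=1.96$ the right-hand side is $0.146$, while the nominal level is $0.025$. Hence bounds of this kind cannot justify the check.

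Section 2 gives the limiting sizes of the checked tests. Section 3 contains two finite-sample inequalities involving $\ell_n$; one of them replaces $e^{-x^2/2}$ in (\ref{cher}) by $\Phi_c(x)$. In section 4 they are turned into tests of guaranteed size. All proofs are in section 5.

\section{Problems with the prior check}

In this section $\{\ve_n\}$ is a sequence of thresholds such that
$$ \ve_n\to0,\qquad \ve_n\sqrt n\to\infty . $$
The second condition lets samples from any fixed non-degenerate law with a finite third moment pass the check eventually. We denote by $\Cn$ either of the events
$$ \{\ell_n\le\ve_n\},\qquad \{\hat\ell_n\le\ve_n\}. $$
The results are the same for both, and hence also for the check based on (\ref{nov}).

\begin{theorem}\label{T1}
Let $x>0$. Then
\begin{equation}\label{t1}
\lim_{n\to\infty}\sup_{\Pn}\p(t_n\ge x,\ \Cn)=1 .
\end{equation}
If $0<r<1$, then
\begin{equation}\label{t2}
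\lim_{n\to\infty}\sup_{\Pn}\p(t_n\ge x,\ \hat\sigma_n\ge r,\ \Cn)=
\sup_{\lambda\ge0}e^{-\lambda}\Phi_c\Big(x-\sqrt{\lambda(r^{-2}-1)}\,\Big).
\end{equation}
\end{theorem}

Relation (\ref{t1}) is an instance of the phenomenon found by Bahadur and Savage \cite{BS}. Relation (\ref{t2}) shows what the check lacks, namely a comparison of the sample variance with the known one: the right-hand side tends to $\Phi_c(x)$ as $r\uparrow1$.

The $Z$-test behaves differently.

\begin{theorem}\label{T2}
For any $x>0$
\begin{align}
\lim_{n\to\infty}\sup_{\Pn}\p(\zeta_n\ge x,\ \Cn)&=\max\{\Phi_c(x);e^{-x^2}\},\label{z1}\\
\lim_{n\to\infty}\sup_{\Pn}\p(|\zeta_n|\ge x,\ \Cn)&=\max\{2\Phi_c(x);e^{-x^2}\}.\label{z2}
\end{align}
\end{theorem}

The equation $\Phi_c(x)=e^{-x^2}$ has a single positive root $x_0\approx1.86$, and the limit in (\ref{z1}) equals the nominal level if and only if
$$ x\ge x_0,\qquad\mbox{i.e.,}\qquad \Phi_c(x)\le\Phi_c(x_0)\approx0.0314 . $$
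Checked one-sided tests of nominal levels $10\%$, $5\%$ and $2.5\%$ have limiting sizes $19.4\%$, $6.7\%$ and $2.5\%$. The corresponding root for (\ref{z2}) is about $1.24$, so the two-sided test keeps every nominal level up to about $21.5\%$.

Both theorems come from one family of limit laws. On the event $\Cn$ the law of $\zeta_n$ is, along subsequences, asymptotically dominated by a defective normal law
$$ e^{-\lambda}{\cal N}(m;s^2),\qquad 0\le s\le1,\quad m^2\le\lambda(1-s^2). $$
Here $\lambda$ is the expected number of large observations, and $e^{-\lambda}$ is the probability that none occurs. The unseen observations carry variance at most $1-s^2$, which limits the bias $m$ they can cause. The $T$-test magnifies that bias by dividing it by $s$.

\section{Inequalities with the sample third moment}

The next theorem is a rigorous counterpart of (\ref{nov}). The third moment of $X$ may be infinite.

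\begin{theorem}\label{T3}
Assume (\ref{mom}). If $n\ge1$, $\ve>0$ and $0.9\le r\le1$, then
\begin{equation}\label{be1}
\p(\zeta_n\ge x,\ \ell_n\le\ve,\ \hat\sigma_n\ge r)\le\Phi_c(x)/r+10\ve\qquad(x\in\mathbb R),
\end{equation}
\begin{equation}\label{be2}
\p(t_n\ge x,\ \ell_n\le\ve,\ \hat\sigma_n\ge r)\le\Phi_c(x)+10\ve+\frac{1-r}{2r}\qquad(x\ge0).
\end{equation}
\end{theorem}

Both error terms in (\ref{be2}) have the right order. For the term $10\ve$, take $\p(X=\pm1)=1/2$, $n$ even, $x=0$, $\ve=n^{-1/2}$ and $1-r=n^{-3/4}$: the atom of $\zeta_n$ at 0 is of order $\ve$. For the last term, take $\lambda=(r^{-2}-1)\vp^2(x)/(4\Phi_c^2(x))$ in (\ref{t2}). As $r\uparrow1$, the excess over $\Phi_c(x)$ is at least
$$ (1-r)\big(\vp^2(x)/(2\Phi_c(x))+o(1)\big), $$
and the coefficient exceeds $0.2$ at $x=0.6$.

Theorem \ref{T2} suggests that for $x>x_0$ the statistic $\zeta_n$ needs no check of the variance. In fact, for $x\ge1.95$ the additive error can be removed as well. The summands need not be identically distributed.

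\begin{theorem}\label{T4}
Let $X_1,\dots,X_n$ be independent zero-mean r.v.s with $\sum_{i=1}^n\E X_i^2\le n$. For any $x\ge1.95$
\begin{equation}\label{ex1}
\p\Big(\zeta_n\ge x+15x^2\ell_n,\ \ \max_i|X_i|\le\frac{\sqrt n}{20x}\Big)\le\Phi_c(x).
\end{equation}
Moreover, there is an absolute constant $A$ (one can take $A=40400$) such that
\begin{equation}\label{ex2}
\p(\zeta_n\ge x+Ax^2\ell_n)\le\Phi_c(x)\qquad(x\ge1.95).
\end{equation}
\end{theorem}

Unlike Cram\'er-type approximations, these bounds involve no upper restriction on $x$.

\medskip{\it Remark 1}. The number $1.95$ cannot be replaced by a number below $x_0\approx1.86$, whatever coefficient $A(x)$ is placed before $\ell_n$. Indeed, if $0<x<x_0$, choose $y>x$ with $e^{-y^2}>\Phi_c(x)$. For large $n$ the events in (\ref{ex1}) and (\ref{ex2}) contain $\{\zeta_n\ge y,\ \ell_n\le\ve_n\}$, and (\ref{z1}) applies.

\medskip{\it Remark 2}. The coefficient of $\ell_n$ has to grow like $x^2$. Let $X$ be bounded and non-lattice, $\E X=0$, $\E X^2=1$. Then $\sqrt n\,\ell_n$ concentrates at $\E|X|^3$ exponentially fast, and the Edgeworth expansion (\cite{F}, ch. XVI.4) gives
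$$
\p(\zeta_n\ge x+A(x)\ell_n)=\Phi_c(x)+\frac{\vp(x)}{\sqrt n}\Big(\frac{x^2-1}6\,\E X^3-A(x)\E|X|^3+o(1)\Big).
$$
The ratio $\E X^3/\E|X|^3$ can be arbitrarily close to 1, so $A(x)\ge(x^2-1)/6$ is necessary.

\section{Tests of guaranteed size}

Let $\alpha\le1/2$ be the required level. Choose $\ve>0$ and $r\in[0.9;1]$ so that
$$ \alpha'=\alpha-10\ve-(1-r)/(2r)>0 . $$
The {\it doubly checked $T$-test} rejects $H_0$ if
$$ \ell_n\le\ve,\qquad \hat\sigma_n\ge r,\qquad t_n\ge\Phi_c^{-1}(\alpha'). $$
By (\ref{be2}), its type-I error is at most $\alpha$ for every $n$ and every law obeying (\ref{mom}).

Suppose that $\var X=1$ and $\E|X|^3<\infty$, and take $\ve=1-r=n^{-1/3}$ for large $n$. Almost surely $\ell_n=O(n^{-1/2})$ and, by the Marcinkiewicz--Zygmund law, $\hat\sigma_n^2=1+o(n^{-1/3})$. Thus, both checks are eventually passed, and $\alpha'\to\alpha$.

If $\alpha\le0.025$, no thresholds have to be chosen. Put $x=\Phi_c^{-1}(\alpha)$. The {\it corrected $Z$-test} rejects $H_0$ on the event in (\ref{ex1}); its type-I error is at most $\alpha$ for every $n$. If $\E X^2<\infty$, then almost surely
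$$
\max_{i\le n}|X_i|/\sqrt n\to0,\qquad \ell_n\le n^{-3/2}\max_{i\le n}|X_i|\sum_{i=1}^nX_i^2\to0 ,
$$
so the correction vanishes without any further moment assumption.

These limit relations persist if the observations are shifted by a bounded sequence of constants. Hence, under the stated conditions, the two tests have the same limiting power as the usual ones against fixed and $n^{-1/2}$-close shift alternatives. Two-sided versions are obtained by applying the tests to $\{X_i\}$ and $\{-X_i\}$ at level $\alpha/2$. In particular, Theorem \ref{T4} covers the two-sided $5\%$ test.

\section{Proofs}

We use three known facts. The first is the Berry--Esseen inequality with the constant of Shevtsova \cite{S}. If $S$ is a sum of independent zero-mean r.v.s, $s^2=\var S>0$, and the third absolute moments of the summands add up to at most $\beta$, then
\begin{equation}\label{BE}
\sup_y|\p(S\ge ys)-\Phi_c(y)|\le0.56\beta/s^3 .
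\end{equation}
The second is the re-centring inequality (see Pinelis \cite{P}; the best constant is $(17+7\sqrt7)/27$):
\begin{equation}\label{rec}
\E|Y-\E Y|^3\le1.32\,\E|Y|^3 .
\end{equation}
The third is Craig's formula \cite{Cr}, which we write as
$$
\rho(x):=e^{x^2/2}\Phi_c(x)=\frac1\pi\int_0^\infty\frac{e^{-x^2t^2/2}}{1+t^2}\,dt\qquad(x\ge0).
$$
It shows that $\rho(x)$ decreases, $x\rho(x)$ increases and, by H\"older's inequality,
\begin{equation}\label{conv}
y\mapsto\ln\Phi_c(\sqrt y\,)\ \mbox{ is strictly convex on }[0;\infty).
\end{equation}
Consequently, $-x^{-2}\ln\Phi_c(x)$ and $-x^{-2}\ln(2\Phi_c(x))$ are strictly decreasing. This gives the uniqueness of the roots in section 2. Since $\Phi_c(1.3)=0.09680\ldots$ and $\Phi_c(1.95)=0.02558\ldots$, it also gives
\begin{equation}\label{num}
\Phi_c(x)\ge e^{-1.39x^2}\ \ (x\ge1.3),\qquad \Phi_c(x)\ge e^{-0.965x^2}\ \ (x\ge1.95).
\end{equation}

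We also need a standard consequence of the Cauchy--Schwarz inequality (cf. \cite{H}, Lemma A.1). Suppose that $\E\xi=0$ and the law of $\xi$ is $qF+pG$, where $p=1-q$, $0<q<1$, and $F$ has mean $m_1$ and variance $\sigma_1^2$. The mean of $G$ is $-qm_1/p$. Hence
\begin{equation}\label{mix}
\E\xi^2\ge q(\sigma_1^2+m_1^2)+q^2m_1^2/p=q\sigma_1^2+m_1^2q/p .
\end{equation}
If $\E\xi^2\le1/n$, put $m=nm_1$, $s^2=n\sigma_1^2$, $\lambda=-n\ln q$. Since $np\le\lambda$, we get
\begin{equation}\label{mixn}
qs^2\le1,\qquad qm^2\le\lambda(1-qs^2).
\end{equation}
Relations (\ref{mixn}) hold also if $q=1$. Below $\xi_i=X_i/\sqrt n$.

\pr of Theorems \ref{T1} and \ref{T2}. {\it Upper bounds.} Let $\tau_n^2=\ve_n^{1/3}+n^{-1/2}$, and let $n$ be so large that $\tau_n<1$. Denote
$$ v_n=\sum_{i=1}^n\xi_i^2,\qquad A_n=\{\max_i|\xi_i|\le\tau_n\}. $$
If $\ell_n\le\ve_n$, then $A_n$ occurs. If $\hat\ell_n\le\ve_n$, then
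$$ \max_i|\xi_i|\le\ve_n^{1/3}\hat\sigma_n+|\hat X|/\sqrt n\le\tau_n^2\sqrt{v_n}\,. $$
In both cases $\p(\Cn\setminus A_n)\le\p(v_n>\tau_n^{-2})\le\tau_n^2\to0$ uniformly in $\Pn$. Therefore, we may replace $\Cn$ by $A_n$.

Take any sequence of laws from $\Pn$. By Chebyshev's inequality, $q_n=\p(|\xi_1|\le\tau_n)\to1$. Passing to a subsequence, we may assume that $\p(A_n)=q_n^n\to e^{-\lambda}$; the case $\lambda=\infty$ is trivial. Given $A_n$, the r.v.s $\xi_i$ are i.i.d. and bounded by $\tau_n$. By (\ref{mixn}), along a further subsequence the conditional mean and variance of $\zeta_n$ tend to numbers $m$ and $s^2$ such that
\begin{equation}\label{ms}
0\le s\le1,\qquad m^2\le\lambda(1-s^2).
\end{equation}
By Lindeberg's theorem (or Chebyshev's inequality if $s=0$), conditionally $\zeta_n\Rightarrow m+sZ$. The conditional mean of $v_n$ tends to $s^2$, and its conditional variance is $O(\tau_n^2)$. Hence $\hat\sigma_n^2=v_n-\zeta_n^2/n\to s^2$ in conditional probability.

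If $s<r$, the probability in (\ref{t2}) tends to 0. If $s\ge r$, its upper limit is at most $e^{-\lambda}\Phi_c(x-m/s)$, and $m/s\le\sqrt{\lambda(r^{-2}-1)}$ by (\ref{ms}). This is the upper bound in (\ref{t2}).

Let $k=1$ in the case of (\ref{z1}) and $k=2$ in the case of (\ref{z2}). If $|m|\ge x$, then $\lambda\ge x^2$, and the upper limit is at most $e^{-x^2}$. If $|m|<x$ and $s=0$, the limit is 0. Otherwise the upper limit is at most $ke^{-\lambda}\Phi_c(z)$, where $z=(x-|m|)/s>0$. For $z\ge x$ this does not exceed $k\Phi_c(x)$. Let $z<x$. By (\ref{ms}),
$$ x\le sz+\sqrt{1-s^2}\sqrt\lambda\le\sqrt{z^2+\lambda}\,. $$
Using (\ref{conv}) on $[0;x^2]$, we obtain
$$ ke^{-\lambda}\Phi_c(z)\le ke^{-x^2}e^{z^2}\Phi_c(z)\le\max\{ke^{-x^2}/2;\ k\Phi_c(x)\}. $$
The upper bounds in (\ref{z1}) and (\ref{z2}) follow.

{\it Lower bounds.} We add symmetric noise to the two-point law used in \cite{N}. (Laws with a rare atom are also behind the lower bounds in \cite{BS,DLLO}.) Fix $\lambda>0$ and $0<s<1$, and put $p=\lambda/n$, $q=1-p$. Let
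$$ X_i=sR_i+\sqrt{1-s^2}\,Y_i , $$
where all the r.v.s are independent and
$$ \p(R_i=\pm1)=1/2,\qquad \p\big(Y_i=\sqrt{p/q}\,\big)=q,\qquad \p\big(Y_i=-\sqrt{q/p}\,\big)=p . $$
The law of the sample belongs to $\Pn$. The probability that all the $Y_i$ are positive tends to $e^{-\lambda}$. Given that event,
$$ \zeta_n\Rightarrow sZ+\sqrt{\lambda(1-s^2)}, $$
while $\hat\sigma_n\to s$, $\sqrt n\,\ell_n\to s^3$ and $\sqrt n\,\hat\ell_n\to1$ in probability. So the conditional probability of $\Cn$ tends to 1.

For the $T$-test we get the lower bound $e^{-\lambda}\Phi_c(x-\sqrt{\lambda(s^{-2}-1)}\,)$. Letting $s\downarrow r$ yields (\ref{t2}). Letting $s\downarrow0$ and then $\lambda\downarrow0$ yields (\ref{t1}). For the $Z$-test, take $\lambda>x^2$, let $s\downarrow0$ and then $\lambda\downarrow x^2$; this gives the lower bound $e^{-x^2}$. The choice $X_i=R_i$ gives the lower bound $k\Phi_c(x)$. \epr

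\pr of Theorem \ref{T3}. We start with two inequalities for the normal law. Let $0<s\le1$ and $m^2\le\lambda(1-s^2)$, $\lambda\ge0$. By the Cauchy--Schwarz inequality, $y^2\le(y-m)^2/s^2+\lambda$ for all $y$. Hence $\vp((y-m)/s)\le e^{\lambda/2}\vp(y)$, and
\begin{equation}\label{dom}
s\,\Phi_c((x-m)/s)\le e^{\lambda/2}\Phi_c(x)\qquad(x\in\mathbb R).
\end{equation}
Next, if $0<u\le1$, then
\begin{equation}\label{sc}
\Phi_c(ux)/u-\Phi_c(x)\le\begin{cases}(1/u-1)/2,&x\ge0,\\ 1/u-1,&x<0.\end{cases}
\end{equation}
For $x<0$ this holds because $\Phi_c(ux)\le\Phi_c(x)$. For $x\ge0$ the left-hand side is at most $(1/u-1)(\Phi_c(ux)+ux\vp(ux))$, and $\Phi_c(y)+y\vp(y)\le1/2$ if $y\ge0$.

If $t_n\ge x\ge0$ and $\hat\sigma_n\ge r$, then $\zeta_n\ge rx$. Thus, (\ref{be2}) follows from (\ref{be1}) and (\ref{sc}).

Denote the probability in (\ref{be1}) by $Q$, put $b=\Phi_c(x)/r$, and suppose that $Q>b+10\ve$. Set $c=10/Q$, $\theta=c\ve$. Then
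$$ \ve<0.1,\qquad \theta<1,\qquad b<(1-\theta)Q . $$
Since $Q>0$ and $\ell_n\ge\hat\sigma_n^3/\sqrt n$, we have $\ve\sqrt n\ge r^3\ge0.729$. Hence
\begin{equation}\label{n}
n\ge54,\qquad 1/n\le0.189\ve\le0.189/c .
\end{equation}

{\it Change of measure.} Let
$$ f(y)=e^{-c|y|^3}{\bf1}\{|y|\le\ve^{1/3}\},\qquad q=\E f(\xi_1)>0,\qquad \lambda=-n\ln q . $$
Under a new measure $\tilde\p$ let the $\xi_i$ be i.i.d., with density $f/q$ with respect to their original law. If $\ell_n\le\ve$, then $\prod_if(\xi_i)\ge e^{-\theta}$. Therefore,
\begin{equation}\label{chg}
Q\le e^{\theta-\lambda}\tilde Q,\qquad\mbox{where }\ \tilde Q=\tilde\p(\zeta_n\ge x,\ \hat\sigma_n\ge r).
\end{equation}
We will show that
\begin{equation}\label{goal}
\tilde Q\le e^{\lambda/2}(b+5\lambda/c).
\end{equation}
Since $5/c=Q/2$ and $e^z(1-z)\le1$, relations (\ref{chg}) and (\ref{goal}) give the contradiction
$$ Q<Qe^{\theta-\lambda/2}(1-\theta+\lambda/2)\le Q . $$

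Denote
$$
\eta_i=\xi_i-\tilde\E\xi_i,\quad m=n\tilde\E\xi_1,\quad V=\sum_{i=1}^n\eta_i^2,\quad s^2=\tilde\E V,\quad \beta=n\tilde\E|\eta_1|^3 .
$$
Note that $V\ge\hat\sigma_n^2$. Since $0\le f\le1$, relations (\ref{mixn}) hold. We have $\tilde\E\exp(c|\xi_1|^3)\le1/q$, so Jensen's inequality and (\ref{rec}) yield
\begin{equation}\label{beta}
\beta\le1.32\lambda/c .
\end{equation}
Besides, by (\ref{chg}), $e^\lambda\le e/(10\ve)<\sqrt n$. Hence $\lambda/(2n)<0.02$, and (\ref{n}) gives
\begin{equation}\label{q}
(q^{-1/2}-1)/r\le0.51\lambda/(nr)\le0.11\lambda/c .
\end{equation}

{\it The case $s^2\le0.3$.} Since $|\eta_i|\le2\ve^{1/3}\le0.93$, the variance of $V$ is at most $0.93\beta$. By Chebyshev's inequality and (\ref{beta}),
$$ \tilde Q\le\tilde\p(V\ge0.81)\le0.93\beta/0.51^2\le5\lambda/c . $$

{\it The case $s^2>0.3$.} We use square biasing, a device familiar from Stein's method. Put $W=\eta_1+\dots+\eta_{n-1}$ and $t=x-m$. Let $\eta$ be independent of $W$ and have density $(1+ny^2/s^2)/2$ with respect to the law of $\eta_n$. Since ${\bf1}\{V\ge r^2\}\le(V+s^2)/(2rs)$ and the $\eta_i$ are i.i.d.,
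$$ \tilde Q\le\frac sr\,\tilde\p(W+\eta\ge t). $$
Let $L=\beta/s^3$ and $s_1=s\sqrt{1-1/n}$. Then $L\ge n^{-1/2}$, $s/s_1\le1.01$, and
$$ \tilde\E\eta^+\le\frac12\Big(\frac s{2\sqrt n}+\frac\beta{s^2}\Big)\le0.75sL . $$
Apply (\ref{BE}) to $W$, whose Lyapunov ratio is $Ls/s_1$. As $\vp\le0.4$ and $|y|\vp(y)\le1/4$, we get
\begin{align*}
\tilde\p(W+\eta\ge t)&\le\Phi_c(t/s_1)+0.4\,\tilde\E\eta^+/s_1+0.56Ls/s_1\\
&\le\Phi_c(t/s)+\tfrac14\ln(s/s_1)+0.87L\ \le\ \Phi_c(t/s)+0.9L .
\end{align*}
In the last step we used $\frac14\ln(s/s_1)\le1/(8(n-1))\le0.02n^{-1/2}$. Thus,
$$ \tilde Q\le(s/r)\Phi_c((x-m)/s)+\beta/s^2 . $$
The second term is at most $4.4\lambda/c$ by (\ref{beta}). In view of (\ref{mixn}), we can apply (\ref{dom}) with $m\sqrt q$, $s\sqrt q$, $x\sqrt q$ in place of $m,s,x$. Together with (\ref{sc}) and (\ref{q}), this bounds the first term by
$$ e^{\lambda/2}r^{-1}q^{-1/2}\Phi_c(x\sqrt q\,)\le e^{\lambda/2}(b+0.11\lambda/c). $$
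Hence (\ref{goal}) holds in both cases. \epr

The proof of Theorem \ref{T4} requires a tail bound for small summands that remains useful when their total variance is close to 0. Its last step is Cram\'er's transform followed by the Berry--Esseen inequality, a classical way to recover the factor lost in exponential bounds (cf. \cite{F}, ch. XVI.7, and Talagrand \cite{T}).

\begin{lemma}\label{L5}
Let $u_1,\dots,u_k$ be independent r.v.s, each taking values in an interval of length $1/10$. Put $S=\sum(u_i-\E u_i)$, $s^2=\var S$, $g=\sum\E|u_i|^3$. For any $d\ge0$
$$ \p\big(S\ge(d^2+s^2)/2+12g\big)\le\max\{\Phi_c(d);e^{-d^2}\}. $$
\end{lemma}

\pr of Lemma \ref{L5}. We may assume that $d>0$. Put $\beta=1.8g$, so that the threshold equals
$$ t=(d^2+s^2)/2+20\beta/3 . $$
Let $K(h)=\ln\E e^{hS}$ and $d\p_h=e^{hS-K(h)}d\p$. Under $\p_h$ the $u_i$ are independent. If $0\le h\le3$, the law of each of them has density at most $e^{0.3}$ with respect to the original one. By (\ref{rec}),
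\begin{equation}\label{K}
|K'''(h)|\le\sum\E_h|u_i-\E_hu_i|^3\le1.32e^{0.3}g\le\beta\qquad(0\le h\le3).
\end{equation}
In particular, $K(h)\le h^2s^2/2+h^3\beta/6$ for these $h$.

If $s^2\le12\beta$, then $K(2)-2t\le-d^2+s^2-12\beta\le-d^2$. If $d^2\ge6s^2$, then $K(3)-3t\le3s^2-3d^2/2\le-d^2$. In both cases Markov's inequality gives $\p(S\ge t)\le e^{-d^2}$.

From now on $s^2>12\beta$ and $h:=d/s<\sqrt6$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{t}
t-ds=(h-1)^2s^2/2+20\beta/3\ge\big(6(h-1)^2+20/3\big)\beta\ge\tfrac{60}{19}h^2\beta\ge3.15h^2\beta .
\end{equation}

{\it The case $d\le1.3$.} Put $L=\beta/s^3$. By (\ref{t}), $t/s\ge d+3.15d^2L$.

The function $(e^{d^2}-1)/d^2-(1+0.48d)^2$ is convex for $d\ge0$, as its power series shows. It vanishes at 0 and is negative at $1.3$. Hence it is non-positive on $[0;1.3]$. If $L\ge0.153$, then $t/s\ge d+0.48d^2$, and Cantelli's inequality gives
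$$ \p(S\ge t)\le1/\big(1+d^2(1+0.48d)^2\big)\le e^{-d^2}. $$

If $L<0.153$, then $\p(S\ge t)\le\Phi_c(d)+0.086$ by (\ref{BE}). On $[0;1.3]$ the function $e^{-d^2}-\Phi_c(d)$ first increases and then decreases. Its values at the endpoints are $1/2$ and $0.0877\ldots$ So again $\p(S\ge t)\le e^{-d^2}$.

{\it The case $d>1.3$.} Put $y=h^3\beta$, $U=h(S-t)$, $I=\E_he^{-U}{\bf1}\{U\ge0\}$. Then
\begin{equation}\label{tilt}
\p(S\ge t)=e^{K(h)-ht}I,\qquad ht-K(h)\ge d^2/2+2.98y ,
\end{equation}
where the inequality follows from (\ref{t}). If $y\ge0.3d^2$, then $\p(S\ge t)\le e^{-1.39d^2}\le\Phi_c(d)$ by (\ref{num}).

Let $y<0.3d^2$. Under $\p_h$ the r.v. $U$ has mean $\nu=hK'(h)-ht$ and variance $\omega^2=h^2K''(h)\ge d^2-y$. Expanding $K(0)=0$ about $h$ and using (\ref{K}) and (\ref{tilt}), we find that
$$ D:=\omega^2/2-\nu\ge ht-K(h)-y/6\ge d^2/2 . $$
Note that $I=\int_0^\infty e^{-z}\p_h(0\le U\le z)\,dz$. For a normal r.v. with mean $\nu$ and variance $\omega^2$ this integral equals
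$$ e^D\Phi_c(\omega/2+D/\omega)\le e^D\Phi_c(\sqrt{2D}\,)=\rho(\sqrt{2D}\,)\le\rho(d). $$
By (\ref{BE}) and (\ref{K}), $I\le\rho(d)+1.12y/\omega^3$. We have $d^3\rho(d)\ge1.3^3\rho(1.3)>0.495$. By convexity, $(1-z)^{-3/2}\le1+2.36z$ on $[0;0.3]$. Taking $z=y/d^2$, we get
$$ I/\rho(d)\le1+2.27y(1+1.4y)\le e^{2.98y}. $$
Now (\ref{tilt}) yields $\p(S\ge t)\le e^{-d^2/2}\rho(d)=\Phi_c(d)$. \epr

\pr of Theorem \ref{T4}. Put $w_i=x\xi_i$, $v_i=\E w_i^2$, $\tau=1/20$. Then $\sum v_i\le x^2$. Define
$$ u(w)=w-15|w|^3\ \ (|w|\le\tau),\qquad u(w)=-5\ \ (|w|>\tau), $$
and let $u_i=u(w_i)$. We will prove that
\begin{equation}\label{main}
\p\Big(\sum_{i=1}^nu_i\ge x^2\Big)\le\Phi_c(x).
\end{equation}
The event in (\ref{ex1}) is contained in the event in (\ref{main}). So is the event in (\ref{ex2}), because $u(w)\ge w-Aw^2|w|$ for all $w$ if $A=(5+\tau)/\tau^3=40400$.

Let $q_i=\p(|w_i|\le\tau)$, $p_i=1-q_i$. Denote by $m_i$, $\sigma_i^2$ and $\gamma_i$ the mean of $w_i$, the variance of $w_i$ and the mean of $|w_i|^3$, all conditional on $\{|w_i|\le\tau\}$ (zeros if $q_i=0$). Put
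$$ y_i=m_i+(\sigma_i^2-v_i)/2 . $$

We condition on the set $J=\{i:|w_i|>\tau\}$. The r.v.s $u_i$, $i\notin J$, remain independent. Since $u$ increases on $[-\tau;\tau]$, they take values in an interval of length $u(\tau)-u(-\tau)=1/10$. Their conditional moments obey
$$ \E u_i=m_i-15\gamma_i,\qquad \E|u_i|^3\le(1+15\tau^2)^3\gamma_i\le1.12\gamma_i , $$
$$ \var u_i\le\E(u_i-m_i)^2\le\sigma_i^2+(60\tau+225\tau^3)\gamma_i\le\sigma_i^2+3.04\gamma_i . $$
Hence
$$ \E u_i+\tfrac12\var u_i+12\E|u_i|^3\le m_i+\sigma_i^2/2=y_i+v_i/2 . $$
Let $\Gamma(z)=\max\{\Phi_c(\sqrt z\,);e^{-z}\}$ for $z\ge0$, and $\Gamma(z)=1$ for $z<0$. Lemma \ref{L5} gives
$$
\p\Big(\sum_{i=1}^nu_i\ge x^2\,\Big|\,J\Big)\le\Gamma(x^2-2Y),\qquad Y=\sum_{i\notin J}y_i-5|J| .
$$

By (\ref{num}), $\Gamma(x^2)=\Phi_c(x)$. The function $e^{z/2}\Gamma(z)$ decreases on $[0;\infty)$. Therefore,
$$ \Gamma(x^2-2Y)\le\Phi_c(x)e^Y\qquad(Y\le0). $$
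If $z\le x^2$, then (\ref{conv}) and (\ref{num}) yield
$$ e^{0.965z}\Gamma(z)\le\max\{1;e^{0.965x^2}\Phi_c(x)\}=e^{0.965x^2}\Phi_c(x). $$
Therefore,
$$ \Gamma(x^2-2Y)\le\Phi_c(x)e^{1.93Y}\qquad(Y>0). $$
In both cases the exponent is at most $1.93\sum_{i\notin J}y_i^+-5|J|$. Averaging over $J$, we obtain
\begin{equation}\label{prod}
\p\Big(\sum_{i=1}^nu_i\ge x^2\Big)\le\Phi_c(x)\prod_{i=1}^n\big(q_ie^{1.93y_i^+}+\delta p_i\big),\qquad \delta=e^{-5}.
\end{equation}

It remains to check that no factor in (\ref{prod}) exceeds 1. This is clear if $q_i=0$ or $y_i\le0$; note that $y_i=0$ if $q_i=1$. Otherwise we drop the index $i$ and put $\lambda=-\ln q$. Then
$$ p\le\lambda,\qquad q/p=1/(e^\lambda-1)\ge1/\lambda-1/2,\qquad |m|\le\tau,\qquad \sigma\le\tau . $$
By (\ref{mix}),
\begin{align*}
2y&\le2m-m^2q/p+p\sigma^2\le2|m|(1+\tau/4)-m^2/\lambda+\lambda\tau^2\\
&\le\big((1+\tau/4)^2+\tau^2\big)\lambda\le1.028\lambda .
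\end{align*}
Hence $1.93y\le0.993\lambda\le(1-\delta)\lambda$, and
$$ qe^{1.93y}\le q^\delta=(1-p)^\delta\le1-\delta p . $$
This proves (\ref{main}). \epr

{\bf Conclusion}. A check of the sample Lyapunov ratio does not control the size of the $T$-test on $\Pn$. It does control the size of the $Z$-test, but only at one-sided levels up to about $3.14\%$ and two-sided levels up to about $21.5\%$. If the sample variance is also compared with the known one, a Berry--Esseen bound with the sample third moment holds for both statistics, at all levels and for every $n$.

The limits in Theorems \ref{T1} and \ref{T2} are exact. The constants in Theorems \ref{T3} and \ref{T4} have not been optimised, and the tests of section 4 are conservative unless $n$ is large. We have not proved a bound of type (\ref{ex2}) in the remaining range $x_0\le x<1.95$.

\end{document}
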